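\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\outm}{\mathrm{out}}
\newcommand{\inm}{\mathrm{in}}

\title{Proportional Budget Allocations from Rankings:\\ Nearly Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Los, Christoff and Grossi extended proportional justified representation (PJR) to participatory budgeting with additive utilities, and showed that Rule~X satisfies it up to one project. We ask how much of this guarantee survives when a rule sees only how each voter ranks the projects by value for money. No such rule satisfies PJR up to any constant number of projects: with unit costs and approval utilities, a committee of size $k$ can be forced to fall short by $\Omega(\log k/\log\log k)$ projects. Conversely, for arbitrary costs, $O(\log k)$ projects suffice, where $k$ is the budget divided by the smallest cost. With $m$ projects, a polynomial-time rule achieves $O(\log m)$. Both upper bounds use an ordinal form of priceability, for which we prove that the logarithmic order is optimal.
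\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote on which public projects to fund. Proportionality axioms ask that a group which agrees on some projects, and whose share of the budget pays for them, should receive something of comparable value. \citet{LCG} organized these axioms and extended \emph{proportional justified representation} (PJR) to arbitrary costs and additive utilities. They showed that Rule~X satisfies PJR up to one project, and proposed ordinal preferences as a direction for further work.

Their axiom compares the largest and the smallest utilities within a group. A ranking does not reveal these numbers. It does not even reveal where a voter stops caring. This paper determines, up to a doubly logarithmic factor, how well PJR can be guaranteed for the voters' true utilities when only their rankings are known.

\paragraph{State of the art.}
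PJR was introduced for approval-based multi-winner voting by \citet{SF}. With known additive utilities, some bundle always satisfies the stronger axiom of extended justified representation (EJR), and Rule~X, also called the method of equal shares, satisfies EJR up to one project \citep{PPS}. More recently, \citet{BRT} obtained exact PJR in polynomial time for unit costs, and \citet{Sko} obtained the core up to one. All these rules read cardinal utilities.

For rankings, the standard axioms protect groups whose ballots agree in a prescribed way. Proportionality for solid coalitions concerns voters who put the same set of projects first \citep{AL20,AL21}. Rank-PJR concerns the approval profiles obtained by cutting all rankings at the \emph{same} position \citep{BP}. Both can be satisfied exactly.

Cutting different rankings at different positions leads to locally stable, or undominated, committees \citep{ELS,AEFLS}. For $n$ voters there is always a committee of size $k$ such that only $O(n/k)$ voters prefer any given outsider to all its members \citep{JMW,CLRVW}. \citet{SNL} extend this to each voter's $t$-th best member, for a $t$ chosen in advance. Exact local stability can fail, but the lower bounds in these works miss the proportional share by only a constant number of seats. We are not aware of an earlier superconstant lower bound, or logarithmic upper bound, on the additive error of PJR under rankings.

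\paragraph{Contribution.}
Let $m$ be the number of projects and $k$ the budget divided by the smallest cost. Voters rank projects by value for money, which for unit costs is the usual preference order.

Our main result is a lower bound (Theorem~\ref{thm:lower}). We construct unit-cost instances in which \emph{every} committee misses PJR by $\Omega(\log k/\log\log k)$ projects, for some approval profile consistent with the rankings. So the up-to-one guarantee has no ordinal counterpart, whatever constant replaces `one' and whatever computation is allowed.

We then show that this bound is nearly tight, for arbitrary costs and additive utilities. A polynomial-time rule satisfies PJR up to $\lceil 3\log_2 m\rceil+5$ projects (Theorem~\ref{thm:m}). A second rule, based on a fixed point, satisfies it up to $O(\log k)$ projects, however large $m$ is (Theorem~\ref{thm:k}). Both rules satisfy an ordinal form of priceability, and for that axiom the logarithm is unavoidable (Theorem~\ref{thm:price}). Table~\ref{tab} gives an overview. For PJR itself, a factor $\log\log k$ remains open.

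\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Axiom & Necessary, even for unit costs & Sufficient, for all costs\\
\midrule
PJR up to $r$ & $r=\Omega(\log k/\log\log k)$ (Thm.~\ref{thm:lower}) & $r=O(\log k)$ (Thm.~\ref{thm:k})\\
$\beta$-priceability & $\beta=\Omega(\log k)$ (Thm.~\ref{thm:price}) & $\beta=O(\log k)$ (Thm.~\ref{thm:k})\\
EJR up to $r$ & $r=\Omega(k)$ (Prop.~\ref{prop:ejr}) & $r=\lfloor k\rfloor$ (trivial)\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees from value-for-money rankings. The first two rows also hold with $m$ in place of $k$, and then the upper bounds are attained in polynomial time (Theorem~\ref{thm:m}).}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{The PB Problem with Rankings}

An \emph{ordinal instance} has a set $N$ of $n$ voters, a set $C$ of $m$ projects, a rational budget $l$, rational costs $0<\cost(c)\le l$, and a strict linear order $\succ_i$ on $C$ for each voter $i$. Functions on projects are extended to sets by summation. A \emph{bundle} is a set $W\subseteq C$ with $\cost(W)\le l$. It is \emph{exhaustive} if no further project fits in the budget. We put $k=l/\min_c\cost(c)$. In a \emph{unit-cost} instance all costs are $1$, the budget $l=k$ is an integer, and bundles are also called committees.

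A profile of utilities $u_i:C\to[0,1]$ is \emph{consistent} with the instance if
\[
c\succ_i c'\quad\Longrightarrow\quad \frac{u_i(c)}{\cost(c)}\ge\frac{u_i(c')}{\cost(c')}.
\]
These are the value-for-money rankings of \citet{BNPS}. With unit costs, an approval profile (all utilities in $\{0,1\}$) is consistent exactly when each voter approves an initial segment of her ranking. An \emph{ordinal rule} maps ordinal instances to bundles.

\subsection{Known Proportionality Axioms}

Fix a utility profile. For a nonempty $S\subseteq N$, write $\bar u_S(c)=\max_{i\in S}u_i(c)$. Thus $\bar u_S(W)=\sum_{c\in W}\max_{i\in S}u_i(c)$.

\begin{definition}[Cohesiveness]
Let $T\subseteq C$ and $\alpha:C\to[0,1]$. A nonempty group $S$ is \emph{$(\alpha,T)$-cohesive} if $\cost(T)\le |S|\,l/n$ and $u_i(c)\ge\alpha(c)$ for all $i\in S$ and $c\in T$.
\end{definition}

\begin{definition}[PJR and EJR up to $r$ projects]\label{def:pjr}
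Let $r\ge0$ be an integer. A set $W$ satisfies \emph{PJR up to $r$} if, whenever $S$ is $(\alpha,T)$-cohesive, there is a set $Q\subseteq C$ with $|Q|\le r$ and
\[
\bar u_S(W\cup Q)\ge\alpha(T).
\]
It satisfies \emph{EJR up to $r$} if $Q$ can always be chosen so that $u_i(W\cup Q)\ge\alpha(T)$ for some $i\in S$.
\end{definition}

For $r=0$ these are the axioms of \citet{LCG} and \citet{PPS}, respectively. Their up-to-one versions ask for a strict inequality when a project is added, so they imply our case $r=1$.

\section{Two Ordinal Axioms for PB}

\subsection{Ordinal Proportional Justified Representation}

An ordinal rule cannot tell consistent profiles apart. It therefore satisfies PJR up to $r$ precisely when all its outputs have the following property.

\begin{definition}[Ordinal PJR]
A set $W$ satisfies \emph{ordinal PJR up to $r$} if it satisfies PJR up to $r$ for every consistent utility profile. Ordinal EJR up to $r$ is defined in the same way.
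\end{definition}

\begin{example}\label{ex}
Take unit costs, $k=2$, and three disjoint sets $C_0,C_1,C_2$ of three projects each. Voters $0,1,2$ rank them as
\[
C_0\succ_0 C_1\succ_0 C_2,\qquad C_1\succ_1 C_2\succ_1 C_0,\qquad C_2\succ_2 C_0\succ_2 C_1 .
\]
A committee of two projects from $C_0$ fails ordinal PJR with $r=0$. Indeed, voter $1$ might approve $C_1\cup C_2$ and voter $2$ only $C_2$. Together they can afford a project of $C_2$, yet they receive nothing.
\end{example}

\begin{remark}
With unequal costs, rankings by plain value force a linear error even for one voter. Let $l=k$ be even, and let her rank $k/2$ projects of cost $2$ above $k$ projects of cost $1$. Suppose $W$ contains $x$ of the former. If she approves only those, PJR up to $r$ needs $x\ge k/2-r$. If she approves everything, it needs $k-r\le|W|\le k-x$. Hence $r\ge k/4$. This is why we use value for money.
\end{remark}

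\subsection{Ordinal Priceability}

Priceability \citep{PS} bounds the unspent money of the supporters of each rejected project. Rankings do not tell us who the supporters are. We therefore let voters pay for any project, and bound all the money that is not spent on something better than the rejected project. This is in the spirit of stable priceability \citep{PPSS}.

\begin{definition}[$\beta$-priceability]\label{def:price}
A bundle $W$ is \emph{$\beta$-priceable} if there are payments $p_i:W\to\mathbb R_{\ge0}$ such that
\begin{enumerate}
\item[(1)] $p_i(W)\le l/n$ for every voter $i$;
\item[(2)] $\sum_i p_i(z)=\cost(z)$ for every $z\in W$;
\item[(3)] for every $c\notin W$,
\[
R(c):=\sum_{i\in N}\Bigl(\frac ln-\sum_{z\in W:\,z\succ_i c}p_i(z)\Bigr)\le\beta\,\cost(c).
\]
\end{enumerate}
\end{definition}

Thus $R(c)$ is the unspent money plus the money that voters pay for projects they rank below $c$. In Example~\ref{ex}, select the favourite projects of voters $0$ and $1$. Let each of them pay $2/3$ for her favourite, and let voter $2$ pay $1/3$ for each. This committee is $(2/3)$-priceable.

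The next proof adapts the counting argument by which \citet{PS} derive PJR from priceability in multi-winner voting.

\begin{proposition}\label{prop:imp}
Every $\beta$-priceable bundle satisfies ordinal PJR up to $\lceil\beta\rceil$. The same holds for any set $W$ with payments that satisfy (1), (3), and (2) with $\le$ in place of equality. The added projects can always be taken from $T$.
\end{proposition}

\begin{proof}
Let $r=\lceil\beta\rceil$. Fix a consistent profile and an $(\alpha,T)$-cohesive group $S$. If $|T\setminus W|\le r$, take $Q=T\setminus W$.

Otherwise, let $Q$ consist of $r$ most expensive projects of $T\setminus W$, and put $T'=T\setminus(W\cup Q)$. Choose $c\in T'$ maximizing $\alpha(c)/\cost(c)$, and call this ratio $\delta$. Let
\[
X=\{z\in W: z\succ_i c\text{ for some }i\in S\}.
\]
Consistency gives $\bar u_S(z)\ge\delta\,\cost(z)$ for every $z\in X$. Each voter's term in $R(c)$ is nonnegative, so
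\[
\cost(X)\ \ge\ \sum_{i\in S}\ \sum_{z\in W:\,z\succ_i c}p_i(z)\ \ge\ \frac{|S|\,l}{n}-r\,\cost(c)\ \ge\ \cost(T)-\cost(Q).
\]
As $X\cap T\subseteq W\cap T$, we get $\cost(X\setminus T)\ge\cost(T')$. Hence $\bar u_S(X\setminus T)\ge\delta\,\cost(T')\ge\alpha(T')$. The sets $X\setminus T$, $W\cap T$ and $Q$ are disjoint subsets of $W\cup Q$. Therefore
\[
\bar u_S(W\cup Q)\ge\alpha(T')+\alpha(W\cap T)+\alpha(Q)=\alpha(T).\qedhere
\]
\end{proof}

\section{Limits on the Proportionality of Ordinal Rules}

\subsection{Nested Cycles}

In the laminar instances of \citet{PS} and \citet{LCG}, the electorate splits recursively into groups, and each group has its own projects. Our instances have such a hierarchy, with two added features. Every group is entitled to a fractional number of seats. Sibling groups rank each other's projects in a Condorcet cycle.

\begin{definition}[The instance $E(d,h,k)$]
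Let $d\ge3$ be odd, $h\ge1$, and $k\ge(d^h+1)/2$. A \emph{label} is a string in $\{0,\dots,d-1\}^h$. For each label there is a \emph{party} of $k+1$ unit-cost projects. The budget is $k$, and there are $n=2k-1$ voters. Each label is carried by one voter, and any remaining voters are unlabelled.

Every voter ranks the projects of a party consecutively, in a fixed order. Unlabelled voters rank the parties lexicographically. The voter with label $x$ ranks party $x$ first. For a party $y\ne x$, let $j$ be the first position at which $y$ and $x$ differ. She ranks these parties
\begin{itemize}
\item by decreasing $j$;
\item for equal $j$, by increasing $(y_j-x_j)\bmod d$;
\item lexicographically, if both quantities are equal.
\end{itemize}
\end{definition}

Example~\ref{ex} is $E(3,1,2)$. For a string $v$ of length at most $h$, let $N_v$ be the set of voters whose label begins with $v$. Let $C_v$ be the union of the parties whose label begins with $v$. Note that $|N_v|=d^{h-|v|}$ is odd.

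\begin{lemma}\label{lem:rank}
The rankings have the following properties, where in (b) and (c) we take $|v|<h$ and $1\le a\le d-1$.
\begin{enumerate}
\item[(a)] Every voter in $N_v$ ranks $C_v$ above all other projects.
\item[(b)] For every voter in $N_{va}$, the set $C_{va}\cup\dots\cup C_{v(d-1)}$ is an initial segment of her ranking.
\item[(c)] Every voter outside $N_{va}$ ranks all of $C_{v(a-1)}$ above all of $C_{va}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the first two ordering criteria. For (c), a voter in $N_{vb}$ ranks the sets $C_{v0},\dots,C_{v(d-1)}$ cyclically, starting from $C_{vb}$. Unless $b=a$, she reaches $a-1$ before $a$. A voter outside $N_v$, labelled or not, orders the parties inside $C_v$ lexicographically, so she too reaches $a-1$ before $a$.
\end{proof}

\subsection{PJR}

A committee must round the entitlements in each cycle. If it rounds down all groups but the first, these groups lose many half-seats together. If it rounds up one of them, the extra half-seat is useless to outsiders who stop approving within the preceding group. The lexicographic order lets us collect such a half-seat at every level of the hierarchy, using a single approval profile.

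\begin{theorem}\label{thm:lower}
Let $r\ge0$ be an integer, $d=2r+3$ and $k\ge(d^d+1)/2$. Every committee in $E(d,d,k)$ fails PJR up to $r$ for some consistent approval profile. Consequently, an ordinal rule can satisfy PJR up to $r$ on all unit-cost instances with budget $k$ only if
\[
r\ge\Bigl(\frac12-o(1)\Bigr)\frac{\ln k}{\ln\ln k}.
\]
\end{theorem}

\begin{proof}
Fix $W$ with $|W|\le k$. We will find a nonempty group $S$ of even size, and initial segments $A_i$ for $i\in S$ that all contain one common party, such that
\begin{equation}\label{eq:goal}
\Bigl|W\cap\bigcup_{i\in S}A_i\Bigr|\le\frac{|S|}2-\frac{d-1}2.
\end{equation}
This suffices. Let each $i\in S$ approve $A_i$, and let every other voter approve her top project. Let $T$ consist of $|S|/2\le k$ projects of the common party, and let $\alpha\equiv1$. Since $k/n>1/2$, the group $S$ is $(\alpha,T)$-cohesive. By \eqref{eq:goal}, $\bar u_S(W)\le\alpha(T)-(r+1)$, and adding $r$ projects raises the left side by at most $r$.

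Call a string $v$ \emph{heavy} if $|W\cap C_v|\ge(|N_v|+1)/2$. Since $|N_v|$ is odd, a string that is not heavy has $|W\cap C_v|\le(|N_v|-1)/2$.

\smallskip\noindent
\emph{Case 1: for some $v$ with $|v|<d$, none of $v1,\dots,v(d-1)$ is heavy.}
Let $S=N_{v1}\cup\dots\cup N_{v(d-1)}$. Its size is even because $d-1$ is even. For $i\in N_{va}$, let $A_i$ be the initial segment in Lemma~\ref{lem:rank}(b). All these segments contain $C_{v(d-1)}$, and their union is $C_{v1}\cup\dots\cup C_{v(d-1)}$. Summing $|W\cap C_{va}|\le(|N_{va}|-1)/2$ over $a=1,\dots,d-1$ gives \eqref{eq:goal}.

\smallskip\noindent
\emph{Case 2: for every $v$ with $|v|<d$, some $va$ with $a\ge1$ is heavy.}
Start from the empty string $v_0$. For $j=1,\dots,d$, choose $a_j\ge1$ such that $e_j=v_{j-1}a_j$ is heavy, and continue with $v_j=v_{j-1}(a_j-1)$. For $j<j'$, the strings $e_j$ and $e_{j'}$ differ in position $j$. So the sets $N_{e_j}$ are pairwise disjoint, and so are the sets $C_{e_j}$. Put
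\[
S=N\setminus(N_{e_1}\cup\dots\cup N_{e_d}).
\]
This group contains the voter labelled $v_d$. Its size is even, because $n$, $d$ and all $|N_{e_j}|$ are odd.

For $i\in S$, let $A_i$ be the shortest initial segment containing party $v_d$. For each $j$, that party lies in $C_{v_j}$, and $i\notin N_{e_j}$. By Lemma~\ref{lem:rank}(c), $A_i$ is disjoint from $C_{e_j}$. Using $k=(n+1)/2$, we obtain
\[
\Bigl|W\cap\bigcup_{i\in S}A_i\Bigr|
\le k-\sum_{j=1}^d\frac{|N_{e_j}|+1}2
=\frac{n+1}2-\frac{n-|S|+d}2
=\frac{|S|}2-\frac{d-1}2 .
\]
This proves \eqref{eq:goal} in both cases.

For the last statement, take the largest odd $d$ with $d^d\le 2k-1$. It satisfies $d=(1+o(1))\ln k/\ln\ln k$.
\end{proof}

The instance has $m=d^d(k+1)=O(k^2)$ projects, so the bound is also $\Omega(\log m/\log\log m)$.

\begin{remark}
The theorem does not depend on ties in the utilities. Replace each $u_i$ by $(1-\eta)u_i+\eta w_i$, where $w_i:C\to[0,1]$ strictly decreases along $\succ_i$, and take $\alpha\equiv1-\eta$. The violation had a margin of one full unit, so it persists for small $\eta>0$.
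\end{remark}

\subsection{Priceability}

For priceability, cycles of length three are enough, and the factor $\log\log k$ disappears.

\begin{theorem}\label{thm:price}
Let $k=(3^h+1)/2$. If a committee in $E(3,h,k)$ is $\beta$-priceable, then $\beta\ge h/9$. On these instances, $\beta=\Omega(\log k)$ and $\beta=\Omega(\log m)$.
\end{theorem}

\begin{proof}
Here all $n=3^h$ voters are labelled. Fix $W$ and its payments. For a string $v$ of length $t\in\{1,\dots,h\}$, let $\outm(v)$ be the money of $N_v$ that is not paid for projects in $C_v$, including unspent money. Let $\inm(v)$ be the money that voters outside $N_v$ pay for projects in $C_v$.

The voters in $N_v$ start with $(3^{h-t}+3^{-t})/2$, which is at distance at least $1/3$ from every integer. The total paid for $C_v$ is an integer. Hence $\outm(v)+\inm(v)\ge1/3$. Money counted in $\inm(v)$ is also counted in $\outm(v')$, where $v'$ is the length-$t$ prefix of its owner's label. So $\sum_{|v|=t}\inm(v)\le\sum_{|v|=t}\outm(v)$, and therefore $\sum_{|v|=t}\outm(v)\ge3^t/6$. Summing over the levels,
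\begin{equation}\label{eq:levels}
\sum_{t=1}^h3^{-t}\sum_{|v|=t}\outm(v)\ge\frac h6 .
\end{equation}

Each party $x$ has an unselected project $c_x$. Split the money into portions according to its owner and its use. Consider a portion of size $\mu$ that is counted in \eqref{eq:levels}. Let $v$ be the shortest string for which it is counted in $\outm(v)$, and let $t=|v|$. The portion contributes at most $\mu\sum_{s\ge t}3^{-s}=\frac32\mu\,3^{-t}$ to the left side of \eqref{eq:levels}.

By Lemma~\ref{lem:rank}(a), the same portion is counted in $R(c_x)$ for every label $x$ beginning with $v$. It thus contributes at least $\mu\,3^{-t}$ to the average of $R(c_x)$ over all labels. This average is therefore at least $\frac23\cdot\frac h6=\frac h9$.
\end{proof}

\subsection{EJR}

For comparison, the error of EJR is linear. The following is a scaled version of the example by which \citet{BP} show that rank-EJR can be unsatisfiable.

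\begin{proposition}\label{prop:ejr}
For every even $k$ there is a unit-cost instance with two voters in which ordinal EJR up to $r$ requires $r\ge k/4$.
\end{proposition}

\begin{proof}
Take disjoint sets $X,Y,Z$ of $k$ projects each, ranked $X\succ_1Z\succ_1Y$ and $Y\succ_2Z\succ_2X$. If the voters approve only their first sets, we need $|W\cap X|\ge k/2-r$ and $|W\cap Y|\ge k/2-r$. If they also approve $Z$, one of them must approve at least $k-r$ members of $W$. Then $|W\cap X|\le r$ or $|W\cap Y|\le r$.
\end{proof}

\section{Proportionality Properties of Two Ordinal Rules}

Costs are now arbitrary. Both rules give each voter a balance $b_i=l/n$ and buy projects from these balances. We write $B=\sum_ib_i$ for the current total.

\subsection{A Polynomial-Time Rule}

The first rule raises the weight of a project whenever voters pass over it to pay for something they rank lower. Each voter may pass over only a limited total weight. This combines multiplicative weights \citep{AHK} with an averaging step like that in the greedy Monroe algorithm of \citet{SFS}. The factor that depends on $B$ below is what keeps the guarantee independent of the costs.

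\medskip\noindent
\textbf{Adaptive Cutoffs.} Put $M=2m$, $W=\emptyset$, and $\psi_c=1$ for all $c$. A project is \emph{live} if it is not in $W$ and costs at most $B$. While a live project exists, perform the following round.
\begin{enumerate}
\item For each live $c$, set
\[
\varphi_c=\psi_c\cdot\min\Bigl\{\frac B{\cost(c)},M\Bigr\}^2,\qquad \pi_c=\frac{\varphi_c}{\cost(c)},
\]
and let $\Phi=\sum_{c\text{ live}}\varphi_c$. Voter $i$ \emph{accepts} a live project $z$ if $\sum_{c\text{ live},\,c\succ_iz}\pi_c<\Phi/B$.
\item Among the live projects whose accepting voters together hold at least their cost, choose a cheapest one, $z$. Add it to $W$. Charge its accepting voters in index order, each as much as possible, until it is paid for.
\item For each $c$ that was live at the start of the round, multiply $\psi_c$ by $1+\Delta_c$, where
\[
\Delta_c=\frac1{\cost(c)}\sum_{i:\,c\succ_iz}p_i(z).
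\]
\end{enumerate}

\begin{theorem}\label{thm:m}
Adaptive Cutoffs runs in polynomial time and returns an exhaustive, $(3\log_2m+5)$-priceable bundle. This bundle satisfies ordinal PJR up to $\lceil3\log_2m\rceil+5$.
\end{theorem}

\begin{proof}
\emph{Step 2 is always possible.} Live projects cost at most $B$, so their total $\pi$-weight is at least $\Phi/B$. Each voter accepts an initial segment of the live projects. This segment has $\pi$-weight at least $\Phi/B$: either it contains all of them, or the next project is rejected. Hence
\[
\sum_{z\text{ live}}\pi_z\sum_{i\text{ accepts }z}b_i\ \ge\ \sum_ib_i\,\frac\Phi B\ =\ \Phi\ =\ \sum_{z\text{ live}}\pi_z\,\cost(z).
\]
So some live project can be paid for by its accepting voters.

\smallskip\noindent
\emph{We always have $\Delta_c\le1$.} A voter who pays for $z$ and prefers $c$ also accepts $c$. If $\Delta_c>1$, these voters pay more than $\cost(c)$ towards $z$. Then they could afford $c$, and $\cost(c)<\cost(z)$. This contradicts the choice of $z$.

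\smallskip\noindent
\emph{The weights stay bounded.} Call a live project \emph{small} if $B/\cost(c)>M$. We claim that at the start of every round
\begin{equation}\label{eq:inv}
\Phi\le M^3,\qquad\text{and}\qquad\psi_c=1\ \text{ for every small }c.
\end{equation}
Initially $\Phi\le mM^2$, so \eqref{eq:inv} holds. Suppose it holds in some round. A small $c$ has $\pi_c=M^2/\cost(c)>M^3/B\ge\Phi/B$. No voter then accepts a project that she ranks below $c$, so $\Delta_c=0$. As $B$ decreases, any project that is small in the next round is small now. This preserves the second part of \eqref{eq:inv}.

For the first part, let $\sigma=\cost(z)/B\in(0,1]$. All payers accept $z$, so
\[
\sum_{c\text{ live}}\varphi_c\Delta_c=\sum_ip_i(z)\sum_{c\text{ live},\,c\succ_iz}\pi_c\le\sigma\Phi .
\]
The next round has total balance $(1-\sigma)B$. Consider a project $c$ that remains live. If it is not small now, its next weight is $(1-\sigma)^2(1+\Delta_c)\varphi_c$. If it is small now, then $\varphi_c=M^2$, and its next weight is at most $M^2\le(1-\sigma)^2\varphi_c+2\sigma M^2$. The next value of $\Phi$ is therefore at most
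\[
(1-\sigma)^2(1+\sigma)\Phi+2\sigma mM^2\ \le\ (1-\sigma)M^3+\sigma M^3\ =\ M^3 .
\]

\smallskip\noindent
\emph{Priceability.} Let $c$ be outside the final bundle. It is live in rounds $1,\dots,t$ for some $t\ge1$. At the start of round $t$ we have $\psi_c\le\varphi_c\le M^3$. Since $2^x\le1+x$ on $[0,1]$, the values $\Delta_c$ of the earlier rounds sum to at most $3\log_2M$. Round $t$ adds at most $1$. After that round, less than $\cost(c)$ remains in total. Thus
\[
R(c)\le(3\log_2M+2)\,\cost(c)=(3\log_2m+5)\,\cost(c),
\]
and Proposition~\ref{prop:imp} gives the PJR guarantee.

The bundle is exhaustive because no live project remains. There are at most $m$ rounds. Every payment and balance is an integer multiple of $1/D$, where $D$ is a common denominator of $l/n$ and the costs. Each $\psi_c$ is a product of at most $m$ rationals of polynomial length. So the running time is polynomial.
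\end{proof}

\subsection{A Guarantee Independent of the Number of Projects}

The second rule spends a constant fraction of the remaining money in each stage. Such geometric stages are used by \citet{JMW}. The fixed point behind each stage is inspired by the ordinal Lindahl equilibria of \citet{SN} and \citet{SNL}.

\begin{lemma}\label{lem:stage}
Let the balances have total $B>0$, and let $C'\subseteq C$. The voters can pay exactly for some $W'\subseteq C'$ from their balances so that:
\begin{enumerate}
\item[(a)] for each $c\in C'\setminus W'$, they pay in total at most $8\,\cost(c)$ for projects that the payer ranks below $c$;
\item[(b)] either $\cost(W')\ge B/6$, or $B\le8\,\cost(c)$ for all $c\in C'\setminus W'$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}.

\medskip\noindent
\textbf{Staged Offers.} As long as some unselected project $c$ has $8\,\cost(c)<B$, apply Lemma~\ref{lem:stage} to the set of unselected projects and buy $W'$.

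\begin{theorem}\label{thm:k}
Staged Offers returns a $(31\log_2k+8)$-priceable bundle. Hence every ordinal instance has a bundle that satisfies ordinal PJR up to $\lceil31\log_2k\rceil+8$.
\end{theorem}

\begin{proof}
Number the stages from $0$. By Lemma~\ref{lem:stage}(b), a stage that is followed by another spends at least a sixth of the money. So stage $j$ starts with $B\le(5/6)^jl$. It takes place only if $B>8l/k$, which requires $j<\log_{6/5}(k/8)$. There are thus at most $\log_{6/5}k$ stages.

Let $c$ be outside the final bundle. Each stage contributes at most $8\,\cost(c)$ to $R(c)$, and so does the money left at the end. Finally, $8\log_{6/5}k\le31\log_2k$, and Proposition~\ref{prop:imp} applies.
\end{proof}

We do not claim that this rule runs in polynomial time. Its analysis also shows that a fixed percentage of extra budget makes the error independent of the instance. In the next statement, cohesiveness is still measured against $l$.

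\begin{theorem}\label{thm:eps}
Let $0<\varepsilon<1$. Every ordinal instance has a set of projects of cost at most $(1+\varepsilon)l$ that satisfies ordinal PJR up to $8\lceil\log_{6/5}(1/\varepsilon)\rceil+96$. As $\varepsilon\to0$, an error of $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ is necessary in the worst case, even for unit costs.
\end{theorem}

This proof is also in Appendix~\ref{app}.

\section{Relation to Undominated Sets}

For unit costs, some committee of size $k$ leaves only $O(n/k)$ voters who prefer any given outsider to all its members \citep{JMW}. Suppose now that $j$ members withdraw. If each member answers for $n/k$ voters, one would hope for a bound of $(j+O(1))\,n/k$, for all $j$ at once. Our results show that this is false, but only just.

\begin{corollary}
Let $\gamma(k)$ be the infimum of all $\gamma$ with the following property. Every unit-cost instance with budget $k$ has a committee $W$ such that, for all $X\subseteq W$ and $c\notin W$, at most $(|X|+\gamma)\,n/k$ voters prefer $c$ to every member of $W\setminus X$. Then
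\[
\Bigl(\frac12-o(1)\Bigr)\frac{\ln k}{\ln\ln k}\ \le\ \gamma(k)\ \le\ 31\log_2k+8 .
\]
\end{corollary}

\begin{proof}
For the upper bound, take $W$ from Theorem~\ref{thm:k}, and let $S$ be the set of voters who prefer $c$ to all of $W\setminus X$. Whatever they pay for projects above $c$ goes to $X$. Hence $|S|\,k/n\le|X|+R(c)$.

For the lower bound, take any $W$ in the instance of Theorem~\ref{thm:lower}, and take $S$ and $A_i$ from its proof. Let $X=W\cap\bigcup_{i\in S}A_i$, and let $c$ be an unselected project of the common party. Every voter in $S$ prefers $c$ to all of $W\setminus X$. By \eqref{eq:goal}, $|S|\ge2(|X|+r+1)>(|X|+r+1)\,n/k$.
\end{proof}

\section{Conclusions and Future Work}

When utilities are known, PJR and EJR can both be satisfied exactly, and Rule~X satisfies both up to one project. Value-for-money rankings separate the two axioms. The best worst-case error of EJR becomes linear in $k$, while that of PJR lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$.

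We have not closed the gap between these last two bounds. By Theorem~\ref{thm:price}, a smaller order for the upper bound cannot come from Proposition~\ref{prop:imp} applied to $\beta$-priceable bundles. It is also open whether an error of $O(\log k)$, independent of $m$, can be achieved in polynomial time.

\appendix
\section{Remaining Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
All projects in this proof belong to $C'$. Given $\rho\in[0,1]^{C'}$, let each voter go down her ranking and offer each project $c$ a fraction $\rho_c$ of the money she has not yet offered. Define
\[
a_i(c)=\prod_{z\succ_ic}(1-\rho_z),\qquad g(c)=\sum_ib_i\,a_i(c).
\]
Voter $i$ offers $b_ia_i(c)\rho_c$ to $c$, and the offers to $c$ total $\rho_cg(c)$. For any initial segment $U$ of her ranking, telescoping gives
\begin{equation}\label{eq:tel}
\sum_{c\in U}\rho_c\,a_i(c)=1-\prod_{c\in U}(1-\rho_c).
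\end{equation}
So her offers total at most $b_i$, and her offers to projects below $c$ total at most $b_ia_i(c)$. In particular, $\sum_c\rho_cg(c)\le B$.

\smallskip\noindent
\emph{Choice of $\rho$.} Put
\[
f_c(\rho)=\min\{\,g(c)-4\,\cost(c),\ \cost(c)-\rho_cg(c)\,\}.
\]
The map that replaces each $\rho_c$ by $\rho_c+f_c(\rho)$, truncated to $[0,1]$, is continuous. By Brouwer's theorem it has a fixed point $\rho$. At this point, $f_c>0$ would force $\rho_c=1$ and hence $4\,\cost(c)<g(c)<\cost(c)$, which is impossible. So $f_c\le0$ for all $c$, and $f_c=0$ whenever $\rho_c>0$. It follows that
\begin{equation}\label{eq:fix}
4\rho_c\,\cost(c)\le\rho_cg(c)\le\cost(c)\qquad\text{for all }c.
\end{equation}
Let $F=\{c:\rho_cg(c)=\cost(c)\}$. For $c\notin F$ the second term of $f_c$ is positive, so
\begin{equation}\label{eq:g}
g(c)\le4\,\cost(c)\qquad\text{for all }c\notin F.
\end{equation}

\smallskip\noindent
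\emph{Purchases.} Let $U_i=\{c:a_i(c)\ge1/2\}$. This is an initial segment of $i$'s ranking. First buy the projects in $F$, using exactly the offers made to them. All other offers are cancelled. Then, while there is an unbought $c$ such that the voters with $c\in U_i$ together hold at least $\cost(c)$, buy it with their money. Let $W'$ be the set of all projects bought, and let $b_i'$ be the final balances.

\smallskip\noindent
\emph{Part (a).} Let $c\notin W'$. If $c\in U_i$, voter $i$ pays at most $b_i\le2b_ia_i(c)$ altogether. If $c\notin U_i$, no project below $c$ is in $U_i$. She then pays for such projects only through her offers, and so at most $b_ia_i(c)$. The total over all voters is at most $2g(c)$, which is at most $8\,\cost(c)$ by \eqref{eq:g}.

\smallskip\noindent
\emph{Part (b).} If $\prod_{c\in C'}(1-\rho_c)\ge1/2$, then $g(c)\ge B/2$ for all $c$. By \eqref{eq:g}, $B\le8\,\cost(c)$ for all $c\notin W'$.

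Otherwise, $\prod_{c\in U_i}(1-\rho_c)<1/2$ for every voter $i$. Indeed, either $U_i=C'$, or this product equals $a_i(z)$ for her best project $z$ outside $U_i$. Write $s=\cost(W')$. By \eqref{eq:tel},
\[
\frac{B-s}2\ \le\ \sum_ib_i'\sum_{c\in U_i}\rho_c\,a_i(c)\ =\ \sum_c\rho_c\sum_{i:\,c\in U_i}b_i'\,a_i(c).
\]
The term of a project $c\in W'$ is at most $\rho_cg(c)\le\cost(c)$. The term of a project $c\notin W'$ is at most $\rho_c\,\cost(c)$, because the purchases have stopped. By \eqref{eq:fix} this is at most $\rho_cg(c)/4$. Hence $(B-s)/2\le s+B/4$, which gives $s\ge B/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Let $J=\lceil\log_{6/5}(1/\varepsilon)\rceil$. Run Staged Offers with one change: once the stopping test has determined that a stage $j>J$ takes place, multiply all balances by $11/10$ before running it.

Let $B_j$ be the total balance with which stage $j$ is run. A stage that is followed by another spends at least a sixth of this. Hence, for those stages that take place, $B_J\le\varepsilon l$ and $B_j\le(11/12)^{j-J}\varepsilon l$ for $j>J$. In particular, the process terminates. The money added before stage $j>J$ is $B_j/11$. The total added is at most
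\[
\frac{\varepsilon l}{11}\sum_{t\ge1}\Bigl(\frac{11}{12}\Bigr)^t=\varepsilon l,
\]
so the selected set $W$ costs at most $(1+\varepsilon)l$.

Let $\lambda_j=(11/10)^{\max\{0,j-J\}}$, and record a payment $x$ made in stage $j$ as $x/\lambda_j$. A voter's balance divided by the current $\lambda_j$ starts at $l/n$. It is unchanged by the multiplications, and decreases by exactly her recorded payments. So the recorded payments satisfy condition (1) of Definition~\ref{def:price}, and condition (2) with $\le$. For $c\notin W$, Lemma~\ref{lem:stage}(a) and the stopping test give
\[
R(c)\le8\,\cost(c)\Bigl(1+\sum_{j\ge0}\lambda_j^{-1}\Bigr)=8(J+12)\,\cost(c).
\]
Proposition~\ref{prop:imp} yields the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $k=\lceil1/\varepsilon\rceil-1$. Then $\varepsilon k<1$, so the extra budget buys no additional project.
\end{proof}

\end{document}
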